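# Validated Covariance Projection for High-Dimensional Anisotropic Gaussian Mixtures: A Larger Error Exponent under Weaker Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $K$ Gaussian components with unknown, unequal covariances in arbitrary dimension. Huang and Gu obtained the misclustering rate $\exp(-(1+o(1))\mathsf{SNR}^2/2)$ for linearly independent centers, with $\mathsf{SNR}^2$ exceeding $\kappa^4K^6\log\log(n\vee p)$, where $\kappa$ is the condition number of the mean matrix. They asked for the optimal dependence on $K$ and $\kappa$. We give a polynomial-time method that improves both the hypothesis and the conclusion. For balanced clusters with well-conditioned covariances, a diverging $\mathsf{SNR}^2\ge CK$ suffices, with no condition on the rank or conditioning of the centers. The exponent is governed by a new ratio $\mathsf{SNR}_r$, which is asymptotically at least $\mathsf{SNR}$ and can exceed it by any constant factor, even when $p/n\to\infty$. For bounded $K$, every $r=o(n)$ is admissible. For covariances with a common high-dimensional block, a lower bound shows that no estimator improves on $\mathsf{SNR}_r$ with $r/n\to\infty$.

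## 1 Introduction

Let $y_1,\dots,y_n\in\mathbb R^p$ be independent, with $y_i\sim\mathcal N(\theta_{z_i^*},\Sigma_{z_i^*})$ and unknown labels $z_i^*\in[K]$, $K\ge2$. Stacking the observations as rows gives $Y=Y^*+E$, where $Y^*=\mathbb EY$. The centers $\Theta=(\theta_1,\dots,\theta_K)$ and the covariances are unknown. An estimate $\hat z$ is evaluated by
$$h(\hat z,z^*)=\min_{\pi}\frac1n\sum_{i=1}^n\mathbf 1\{\hat z_i\ne\pi(z_i^*)\},$$
where $\pi$ ranges over the permutations of $[K]$.

Huang and Gu (2025, Theorem 3.3) showed that their algorithm COPO has risk at most $\exp(-(1+o(1))\mathsf{SNR}^2/2)$ in the partial recovery regime. Their ratio $\mathsf{SNR}$ is recalled in Section 2.1. They assume linearly independent centers, polylogarithmic effective ranks, and
$$\mathsf{SNR}=\omega\big(\kappa^2\kappa_{\rm cov}^8K^3\beta^3\nu^2\sqrt{\log\log d}\big),\qquad n=\omega\big(\kappa^4\kappa_{\rm cov}^4\beta^4K^5\log^{10}d\big).\tag{1}$$
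Here $d=n\vee p$, and $\beta$, $\nu$, $\kappa_{\rm cov}$ measure the imbalance, the spread of the pairwise separations, and the conditioning of the embedded noise. Their latest revision takes $\kappa,\beta,K,\nu$ bounded and the covariance eigenvalues comparable, and it keeps the $\log\log d$ requirement. This leaves two questions.

- *How little separation does an efficient method need for a sharp exponent, particularly in terms of $K$ and $\kappa$?*
- *Can an efficient method obtain an exponent larger than $\mathsf{SNR}^2/2$?*

We address them through (i) a new algorithm, (ii) an upper bound for its risk, and (iii) a lower bound for individual mixtures.

### 1.1 Validated Covariance Projection

COPO uses the covariances inside a $K$-dimensional embedding. Our method, *Validated Covariance Projection* (VCP), uses a subspace of dimension $o(n)$, spanned by estimated centers, leading principal components, and a small share of the raw observations. The principal components absorb the effect of wrong preliminary labels. The raw observations supply directions outside the span of the centers. Because the dimension is $o(n)$, a vanishing fraction of the sample suffices to find the best linear rule in this subspace for each pair of clusters.

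### 1.2 Theoretical Guarantees for VCP

Section 2.1 introduces ratios $\mathsf{SNR}_r$, nondecreasing in $r\ge0$. They satisfy $\mathsf{SNR}_0=(1+o(1))\mathsf{SNR}$ whenever $\mathsf{SNR}$ is defined.

**Theorem** (Informal; see Theorem 3.2). *Suppose that the clusters are balanced, the covariance eigenvalues are comparable, and $K=o(n^{1/4})$. If $\mathsf{SNR}_0^2\ge CK$ and $\mathsf{SNR}_0\to\infty$, then for every $r=o(n/K^2)$,*
$$\mathbb E\,h(\hat z,z^*)\le\exp\big(-(1-o(1))\mathsf{SNR}_r^2/2\big)+O(n^{-2}).$$

The formal statement also covers ill-conditioned and singular covariances. For $r=0$, its hypotheses follow from those of Huang and Gu.

### 1.3 Fundamental Limits and Minimax Lower Bounds

A minimax bound over a large class describes only the hardest members of that class. We instead fix one mixture and hide its orientation. For a family with unequal covariances and any bounded $K$, the risk is still at least $\exp(-(1+o(1))\mathsf{SNR}_r^2/2)$ whenever $r/n\to\infty$. The optimal exponent is thus bracketed by $\mathsf{SNR}_r^2/2$ on the two sides of $r\asymp n$.

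**Notations.** Let $\mathcal C_k=\{i:z_i^*=k\}$, $n_k=|\mathcal C_k|$, $m=\min_kn_k$ and $B=n/m$, so that $K\le B\le\beta K$. Put
$$\tilde\sigma^2=\max_k\|\Sigma_k\|>0,\qquad T=\max_k\operatorname{tr}\Sigma_k,\qquad\bar\Sigma=\frac1K\sum_k\Sigma_k,\qquad\delta_{ab}=\theta_a-\theta_b.$$
We write $\|v\|_a^2=v^\top\Sigma_av$ for $v\in\mathbb R^p$, and $|u|^2=\sum_ku_k^2/n_k$ for $u\in\mathbb R^K$. The $e_k$ are coordinate vectors, and $\Pi$ is the orthogonal projector onto the span of the centers. Limits are taken along a sequence of models with $n\to\infty$. We set $0/0=0$ and $t/0=\pm\infty$ according to the sign of $t\ne0$.

**Organization.** Section 2 defines the ratios and the algorithm. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 New Signal-to-Noise Ratios and VCP

### 2.1 A Family of Signal-to-Noise Ratios

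For $w_a\ne w_b$ and positive definite $S_a,S_b$, let $f_k(x)=(x-w_k)^\top S_k^{-1}(x-w_k)$. Then
$$\min_{x:f_a(x)=f_b(x)}\sqrt{f_a(x)}=\min_x\sqrt{f_a(x)\vee f_b(x)}=\sup_v\frac{\langle v,w_a-w_b\rangle}{\sqrt{v^\top S_av}+\sqrt{v^\top S_bv}}.\tag{2}$$
The first equality holds because $f_a=f_b$ at a minimizer of their maximum. The second is the separation theorem for two ellipsoids. This duality goes back to Anderson and Bahadur (1962); see also Lanckriet et al. (2002). Accordingly, we define the *margin* of a direction $v$ by
$$R_{ab}(v)=\frac{\langle v,\delta_{ab}\rangle}{\|v\|_a+\|v\|_b}.$$

Let $V^*$ hold the right singular vectors of $Y^*$. The $\mathsf{SNR}$ of Huang and Gu is the minimum over pairs of (2), with $w_k=V^{*\top}\theta_k$ and their matrices $S_k^*$. Expanding their definition at $v=V^{*\top}\Theta u$ gives
$$v^\top S_a^*v=\|\Theta u\|_a^2+\sum_k\frac{n_k-\mathbf 1\{k=a\}}{n_k^2}\,u_k^2\operatorname{tr}(\Sigma_a\Sigma_k).\tag{3}$$

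We allow more directions. For $r\ge0$, $u\in\mathbb R^K$ and $g\in\mathbb R^p$, let
$$x=\Theta u+\bar\Sigma^{1/2}g,\qquad\Gamma=\sum_k\frac{u_k^2}{n_k}\Sigma_k+\frac{\|g\|^2}{r}\bar\Sigma,\qquad W_a=\|x\|_a^2+\operatorname{tr}(\Sigma_a\Gamma),$$
where $g=0$ is imposed if $r=0$. Define
$$\rho_{ab}=\sup_{u,g}\frac{\langle x,\delta_{ab}\rangle}{\sqrt{W_a}+\sqrt{W_b}},\qquad\mathsf{SNR}_r=\min_{a\ne b}\rho_{ab}.\tag{4}$$
One may read $x$ as a target direction and $\Gamma$ as the covariance of the error made in building it from the class means and $r$ further noise vectors. No rank condition is needed for (4).

### 2.2 Validated Covariance Projection

**Algorithm 1 (VCP).** The input is $Y$ and $K$. Draw independent uniform $U_1,\dots,U_n\in[0,1)$, and let $I[t,t')=\{j:t\le U_j<t'\}$. For each $i$, withhold $y_i$ and perform the following steps, which we call *run $i$*.

1. **Pilots.** Build a classifier $\pi_1$ from $I_1=I[0,\frac18)$ and a classifier $\pi_2$ from $I_2=I[\frac18,\frac14)$, as follows.
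   - Cut the interval into three equal parts, with data matrices $Y_1,Y_2,Y_3$.
   - Let $\hat U$ hold the top $K$ left singular vectors of $Y_1Y_2^\top$, and let $P$ project onto the column space of $Y_1^\top\hat U$.
   - Apply relaxed $K$-means (Giraud and Verzelen, 2019) to the rows of $Y_3P$. In each group, choose the point with the smallest median distance to the group.
   - Label $y$ by the chosen point nearest to $Py$.

   The *pilot label* of $y_j$ is $\pi_2(y_j)$ if $j\in I_1$, and $\pi_1(y_j)$ otherwise.

2. **Candidates.** Let $\mathcal S=I[\frac14,\frac14+\frac1{\log n})$. For all powers of two $\varepsilon,\alpha\in[n^{-1/2},\frac14]$, put $\mathcal H=I[\frac12,\frac12+\varepsilon)$ and $\mathcal A=I[\frac34,\frac34+\alpha)$. Let $\mathcal T$ be the complement of $\mathcal S\cup\mathcal H\cup\mathcal A$. Let $V$ be spanned by
   - the observations in $\mathcal A$;
   - the top $\lceil\alpha n\rceil$ right singular vectors of $Y_{\mathcal T}$ (all of them if there are fewer);
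   - the $2K$ sums of observations with a given pilot label in $I_1$ and in $\mathcal T\setminus I_1$.

   Let $\hat\mu_a(v)$ and $\hat\sigma_a(v)$ be the mean and standard deviation of $\langle v,y_j\rangle$ over those $j\in\mathcal H$ with pilot label $a$. For each $a<b$, store a direction that maximizes
$$\widetilde R_{ab}(v)=\frac{\hat\mu_a(v)-\hat\mu_b(v)}{\hat\sigma_a(v)+\hat\sigma_b(v)}$$
over $V$, up to a factor $1-2/n$.

3. **Selection.** Over those $j\in\mathcal S$ with pilot label $a$, let $\mathrm{med}_a(v)$ be the median of $\langle v,y_j\rangle$. Let $\mathrm{iqr}_a(v)$ be their interquartile range divided by that of $\mathcal N(0,1)$. For each $a<b$, select the stored direction $v_{ab}$ with the largest
$$\widehat R_{ab}(v)=\frac{\mathrm{med}_a(v)-\mathrm{med}_b(v)}{\mathrm{iqr}_a(v)+\mathrm{iqr}_b(v)}.$$

4. **Classification.** The contest between $a$ and $b$ is won by the $k\in\{a,b\}$ with the smaller value of $|\langle v_{ab},y_i\rangle-\mathrm{med}_k(v_{ab})|/\mathrm{iqr}_k(v_{ab})$. Assign $y_i$ to a cluster that wins all its contests.

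Finally, rename the labels of run $i$ to match those of run 1. Use a majority vote between their classifiers $\pi_1$ on $I[\frac12,1)\setminus\{1,i\}$. Undefined operations are skipped, and missing outputs are arbitrary.

The algorithm runs in polynomial time. For Step 2, note that
$$(\hat\sigma_a+\hat\sigma_b)^2=\inf_{0<t<1}\Big\{\frac{\hat\sigma_a^2}{t}+\frac{\hat\sigma_b^2}{1-t}\Big\}.$$
It therefore suffices to minimize this quadratic form subject to $\hat\mu_a-\hat\mu_b=1$, for each $t\in\{1/n,\dots,1-1/n\}$.

### 2.3 Related Work

For isotropic noise, sharp exponents were obtained by Ndaoud (2022), Abbe et al. (2022), and Zhang and Zhou (2024). Chen and Yang (2026) recently treated growing $K$ in high dimension, again for isotropic noise. Giraud and Verzelen (2019) allow anisotropic noise and a squared signal-to-noise ratio linear in $K$, with an unspecified constant in the exponent. Chen and Zhang (2021) and Davis et al. (2021) adapt to unknown covariances when $p$ is small relative to $n$. Zhou and Chen (2023) remove condition numbers from heteroskedastic subspace estimation by deflation.

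Several ingredients of VCP are borrowed. The product $Y_1Y_2^\top$ is the cross data matrix of Yata and Aoshima (2010). Projecting one part of the sample with the help of another goes back to McSherry (2001). Leave-one-out runs followed by a vote are due to Gao et al. (2017). Lemma C.2 adapts the Gaussian range-finder calculation of Halko et al. (2011).

## 3 Theoretical Guarantees for VCP

Our hypothesis uses a Euclidean counterpart of (4). Put
$$L^2=\|x\|^2+T\Big(|u|^2+\frac{\|g\|^2}{r}\Big),\qquad D_{ab}=\sup_{u,\ g=0}\frac{\langle x,\delta_{ab}\rangle}{L},\qquad s=\min_{a\ne b}\frac{D_{ab}}{\tilde\sigma}.$$
We always have $W_a\le\tilde\sigma^2L^2$. Let $\chi_r\in[1,\infty]$ be the smallest constant such that $\tilde\sigma^2L^2\le\chi_rW_a$ for all $a,u,g$. If every covariance eigenvalue is at least $\lambda$, then $\chi_r\le(\tilde\sigma^2/\lambda)^2$. The definitions and the choice $u=e_a-e_b$ give
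$$\frac{\|\delta_{ab}\|^4}{\|\delta_{ab}\|^2+2T/m}\le D_{ab}^2\le\|\delta_{ab}\|^2,\qquad D_{ab}\le2\tilde\sigma\rho_{ab},\qquad s\le2\,\mathsf{SNR}_0\le\sqrt{\chi_0}\,s.\tag{5}$$

**Assumption 3.1.** We have $B\le n^{1/4}$, $r=o(n/B^2)$, $s\to\infty$, and
$$s^2\ge C_0(B+\log\chi_r)$$
for a sufficiently large absolute constant $C_0$.

### 3.1 Guarantee for Anisotropic Gaussian Mixtures

**Theorem 3.2.** *Under Assumption 3.1, the output of VCP satisfies*
$$\mathbb E\,h(\hat z,z^*)\le\exp\Big(-(1-o(1))\frac{\mathsf{SNR}_r^2}{2}\Big)+O(n^{-2}).$$
*In particular:*

1. *If $\mathsf{SNR}_r^2\le4\log n$, the term $O(n^{-2})$ can be dropped.*
2. *If $\mathsf{SNR}_r^2\ge(2+\epsilon)\log n$ for a fixed $\epsilon>0$, then $h(\hat z,z^*)=0$ with probability $1-o(1)$.*

The algorithm does not use $r$. The next result shows that the case $r=0$ already contains the Gaussian guarantee for COPO.

**Proposition 3.3.** *If the centers are linearly independent and the $S_k^*$ are nonsingular, then*
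$$\mathsf{SNR}_0\le\mathsf{SNR}\le(1-1/m)^{-1/2}\,\mathsf{SNR}_0.$$
*If (1) also holds, then Assumption 3.1 holds with $r=0$.*

In the setting of the latest revision of Huang and Gu, $B$ and $\chi_r$ are bounded. By (5), Assumption 3.1 then reduces to $\mathsf{SNR}\to\infty$ and $r=o(n)$.

### 3.2 Initialization

The linear dependence on $K$ and the absence of $\kappa$ come from the following guarantee for Step 1.

**Proposition 3.4.** *Under Assumption 3.1, there is an absolute constant $c_0>0$ such that, with probability $1-O(n^{-2})$, each pilot $\pi$ satisfies, after a permutation of its labels,*
$$\mathbb P_{y\sim\mathcal N(\theta_b,\Sigma_b)}\{\pi(y)=a\}\le\exp(-c_0D_{ab}^2/\tilde\sigma^2)\qquad\text{for all }a\ne b.$$

### 3.3 Implications of the Upper Bound

*Number of Clusters.* With comparable covariance eigenvalues, the signal condition is a diverging $\mathsf{SNR}_0^2\ge CB$. For balanced clusters, identity covariances, orthogonal centers at common distance $\Delta$, and $p\ge n$, this inequality reads $\Delta^2\gtrsim K\sqrt{p/n}$. Up to logarithms, that is the low-degree barrier for nontrivial clustering proved by Even et al. (2024). This is evidence that the dependence on $K$ cannot be substantially improved in polynomial time.

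*A Strictly Larger Exponent.* Take two equal clusters, $p=\lceil n\log n\rceil$ and $\theta_k=\sqrt{2\log n}\,e_k$. For a fixed $\varrho\in(0,1)$ and $f=(e_1-e_2)/\sqrt2$, let
$$\Sigma_1=\Sigma_2=\operatorname{diag}\big(M,\ I_{p-3}/\log n\big),\qquad M=I_3+\varrho(fe_3^\top+e_3f^\top).\tag{6}$$
Then $s^2\asymp\log n$, $\chi_r=O(\log^2n)$ and $\operatorname{tr}\Sigma_1^2=O(n/\log n)$. It follows that $\mathsf{SNR}^2\sim\log n$. For $r=n/\sqrt{\log n}$, the choice $u=0$, $x=\Sigma_1^{-1}\delta_{12}$ gives
$$\mathsf{SNR}_r^2\sim\frac{\log n}{1-\varrho^2}.$$
The exponent of Huang and Gu corresponds to an error rate $n^{-1/2+o(1)}$, whereas VCP recovers every label once $\varrho^2>1/2$. Their lower bounds are not contradicted, since those concern the worst member of a class.

*Isotropic Mixtures.* If $\Sigma_k=\sigma^2I$, the choice $u=e_a-e_b$, $g=0$ in (4) gives exactly the ratio $\rho_*$ of Chen and Yang (2026). Hence $\mathsf{SNR}_0\ge\rho_*$. Their partial recovery theorem assumes $B=o(\rho_*^2)$ and comparable pairwise distances. Theorem 3.2 needs only $B\le c\,\mathsf{SNR}_0^2$ and allows arbitrary distances. Its exponent can also be larger: three equal clusters at $-\theta,0,\theta$ with $\|\theta\|^2=o(p\sigma^2/n)$ have $\mathsf{SNR}_0^2\sim4\rho_*^2$. Their bound has no $O(n^{-2})$ term and allows larger $B$, but these differences matter only above the exact recovery threshold.

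## 4 Minimax Lower Bounds and Fundamental Limits

In this section $B$ and $q$ are bounded, and
$$\theta_k=(\mu_k,0),\qquad\Sigma_k=\operatorname{diag}(M_k,\Psi),\qquad\mu_k\in\mathbb R^q,\qquad0\prec M_a\preceq C_1M_b\ \text{ for all }a,b,$$
for a constant $C_1$. The common block $\Psi$ may be anisotropic. With $F=\|\Psi\|_F$, assume
$$\sqrt n\,\|\Psi\|+\max_k\big(\|\mu_k\|^2+\|M_k\|\log n\big)=o(F).\tag{7}$$
Let $\mathcal R(\tau)$ be the minimax risk over the mixtures $(Q\theta_k,Q\Sigma_kQ^\top)_k$, where $Q$ is orthogonal and the label vector differs from $z^*$ in at most $\tau n$ places.

**Theorem 4.1.** *If $r/n\to\infty$, $\mathsf{SNR}_r\to\infty$ and $\mathsf{SNR}_r^2=O(\log n)$, then*
$$\mathcal R(1/\mathsf{SNR}_r)\ge\exp\big(-(1+o(1))\mathsf{SNR}_r^2/2\big).$$

For instance, the improved exponent in example (6) is optimal when $\varrho^2\le3/4$. The two bounds also meet in the following setting. It includes unequal covariances, linearly dependent centers, and the transition between the moderate and excessive dimension regimes of Huang and Gu.

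**Corollary 4.2.** *Suppose in addition that all covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, that $\mathsf{SNR}_0\to\infty$, and that $\mathsf{SNR}_0^2\le4\log n$. Then*
$$\mathcal R(1/\mathsf{SNR}_0)=\exp\big(-(1+o(1))\mathsf{SNR}_0^2/2\big),$$
*and VCP attains this rate.*

## 5 Conclusion and Discussion

For well-conditioned covariances, a squared signal-to-noise ratio linear in $K$ suffices for a sharp exponent in polynomial time, whatever the geometry of the centers. Directions outside the span of the centers can raise that exponent.

Our proofs use Gaussianity, so they do not cover the theorem of Huang and Gu for locally dependent noise. The upper and lower bounds leave a gap when $\mathsf{SNR}_r$ changes at the scale $r\asymp n$. We do not claim optimality when the covariances differ in many directions. Finally, VCP is more expensive than COPO, and we have not evaluated it numerically.

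## A Proofs of Lower Bounds

### A.1 Proof of Theorem 4.1

Let the pair $(a,b)$ attain $\rho=\mathsf{SNR}_r$. Constants in this appendix may depend on $B$, $q$ and $C_1$.

**Step 1: Reduction to one label.** This step follows Gao et al. (2018). Fix $\mathcal I\subset\mathcal C_a$ of size $\lfloor n/\rho\rfloor$. Draw the labels $z_i$, $i\in\mathcal I$, independently and uniformly from $\{a,b\}$, and keep the other labels. Draw $Q$ from Haar measure.

Rename the labels of an estimator $\hat z$ so that it is closest to $z^*$. Suppose that $nh(\hat z,z)<|\mathcal I|$. Then the renaming that is optimal for $z$ lies within Hamming distance $2|\mathcal I|$ of $z^*$. Every other renaming lies at distance at least $m-2|\mathcal I|>2|\mathcal I|$, so the two renamings agree. In all cases, therefore,
$$nh(\hat z,z)\ge\#\{i\in\mathcal I:\hat z_i\ne z_i\}.$$
It suffices to bound the Bayes error of each $z_i$, $i\in\mathcal I$, below by $e^{-(1+o(1))\rho^2/2}$.

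**Step 2: A more informative experiment.** Write the unrotated observations as $(x_j,\xi_j)\in\mathbb R^q\times\mathbb R^{p-q}$. Given these, the law of $Y$ depends only on their Gram matrix. We give the tester this Gram matrix and all $(z_j,x_j,\xi_j)$ with $j\ne i$, and we condition on the latter. Let $X$ and $G$ have rows $x_j$ and $\xi_j$, $j\ne i$. The remaining data are
$$Xx_i+G\xi_i\qquad\text{and}\qquad\|x_i\|^2+\|\xi_i\|^2.$$

Put $\Xi=G\Psi G^\top$, $\bar M=K^{-1}\sum_kM_k$ and $A=\sum_kn_k\mu_k\mu_k^\top+r\bar M$. With probability at least $1/2$, the matrix $X$ has rank $q$ and
$$\Xi\succeq(1-o(1))F^2I,\qquad X^\top X\preceq(1+o(1))A.\tag{8}$$
For the first bound, Bernstein's inequality and a net give $\|\Xi-F^2I\|\lesssim\sqrt n\|\Psi\|F+n\|\Psi\|^2=o(F^2)$. For the second, split $X=X^*+N$ into means and noise. Markov's inequality for $\operatorname{tr}(\bar M^{-1}N^\top N)$ gives $N^\top N\preceq10Kqn\bar M$ with probability at least $0.9$. Now use
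$$X^\top X\preceq(1+t)X^{*\top}X^*+(1+1/t)N^\top N,\qquad t=20Kqn/r\to0.$$

Assume (8), and define
$$\Omega=(X^\top\Xi^{-1}X)^{-1},\qquad\gamma=\Omega^{1/2}X^\top\Xi^{-1}G\xi_i\sim\mathcal N(0,I_q).$$
Write $\xi_i=\Phi\gamma+\xi'$ with $\Phi=\operatorname{Cov}(\xi_i,\gamma)$. Then $\xi'$ is independent of $(z_i,x_i,\gamma)$. Moreover, $\|\Phi\|^2\le\|\Psi\|$ and $G\Phi=X\Omega^{1/2}$. The data are thus functions of $\mathcal G=(G\xi',\Phi^\top\xi')$ and the two statistics
$$\tilde x=x_i+\Omega^{1/2}\gamma,\qquad Z+\|\xi'\|^2,\qquad\text{where }Z=\|x_i\|^2+\|\Phi\gamma\|^2+2\langle\gamma,\Phi^\top\xi'\rangle.$$
We also reveal $\mathcal G$ and condition on it.

**Step 3: The first statistic.** Under label $k$, the vector $\tilde x$ has the density $\phi_k$ of $\mathcal N(\mu_k,S_k)$, where $S_k=M_k+\Omega$. By the minimum-norm formula, every $v\in\mathbb R^q$ can be written as
$$v=\sum_ku_k\mu_k+\bar M^{1/2}g\qquad\text{with}\qquad|u|^2+\|g\|^2/r=v^\top A^{-1}v.$$
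By (7), every $\operatorname{tr}(\Sigma_k\Sigma_l)$ equals $(1+o(1))F^2$. Hence (8) gives $W_k\le(1+o(1))v^\top S_kv$ for the pair $(u,(g,0))$.

The right side of (2) for $(\mu_a,S_a)$ and $(\mu_b,S_b)$ is therefore at most $(1+o(1))\rho$. So some point $x^\circ$ is within Mahalanobis distance $(1+o(1))\rho$ of both centers. The matrices $S_a$ and $S_b$ are comparable, and integrating over $\{x:\|S_a^{-1/2}(x-x^\circ)\|\le1\}$ yields
$$\int\phi_a\wedge\phi_b\ge e^{-(1+o(1))\rho^2/2}.\tag{9}$$

**Step 4: The second statistic.** We have $\operatorname{Var}\|\xi'\|^2\le2F^2$ and $\mathbb E\|\Phi^\top\xi'\|^2\le q\|\Psi\|^2$. So with probability at least $1/2$,
$$\operatorname{Var}(\|\xi'\|^2\mid\mathcal G)\le8F^2,\qquad\|\Phi^\top\xi'\|\le2\sqrt q\,\|\Psi\|.$$
Fix such a $\mathcal G$. The conditional covariance of $\xi'$ is at most $\Psi$ and differs from it by a matrix of rank at most $n+2q$. By interlacing and (7), its eigenvalues satisfy $\sum_j\lambda_j^2=(1-o(1))F^2$ and $\max_j\lambda_j=o(F)$.

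Split the eigenvalues into six groups, each with sum of squares at least $F^2/8$. The conditional characteristic function of $\|\xi'\|^2$ then has modulus at most
$$\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+F^2t^2/2)^{-3/2}.$$
By Fourier inversion, the conditional density is $CF^{-2}$-Lipschitz. By Chebyshev's inequality it exceeds $2c/F$ at some point $t_0$. Hence it exceeds $c/F$ on $[t_0-2c'F,t_0+2c'F]$.

By (7) and Gaussian tails, $\mathbb P(|Z|>c'F\mid\mathcal G)=n^{-\omega(1)}$ under both labels. Let $\tilde\phi_k\le\phi_k$ be the subdensity of $\tilde x$ on the event $|Z|\le c'F$. The joint density of the two statistics at $(x,t)$ is at least
$$\tilde\phi_k(x)\,\frac cF\,\mathbf 1\{|t-t_0|\le c'F\}.$$
The Bayes error is half the integral of the minimum of the two joint densities. It is therefore at least $cc'(\int\phi_a\wedge\phi_b-n^{-\omega(1)})$. Since $\rho^2=O(\log n)$, (9) completes the proof. ∎

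### A.2 Proof of Corollary 4.2

Every member of the class has the same $\mathsf{SNR}_0$ up to a factor $1+o(1)$, and $\chi_0$ is bounded. The upper bound follows from Theorem 3.2.

For the lower bound, note that (7) forces $p/n\to\infty$. Let $(a,b)$ attain $\mathsf{SNR}_0$, and put $\Delta=\|\delta_{ab}\|$. As in (5),
$$\Delta\gtrsim\mathsf{SNR}_0\gtrsim\Delta\wedge\Delta^2\sqrt{n/p}.$$
Thus $\Delta\sqrt{n/p}=o(\mathsf{SNR}_0)$. Choose $r$ with $r/n\to\infty$, $r=o(p)$ and $\Delta\sqrt{r/p}=o(\mathsf{SNR}_0)$.

If $\sqrt{W_a}+\sqrt{W_b}=1$, then $\|g\|\lesssim\sqrt{r/p}$. Replacing $g$ by zero raises the denominator in (4) by at most $o(1)$ and changes the numerator by $o(\mathsf{SNR}_0)$. Hence $\mathsf{SNR}_r\le(1+o(1))\mathsf{SNR}_0$. Now apply Theorem 4.1 and the monotonicity of $\mathcal R$. ∎

## B Subspace Estimation and the Pilot Classifiers

In Appendices B and C, $c$ and $C$ are absolute constants that do not depend on $C_0$. "W.h.p." means with probability $1-O(n^{-4})$. Each run uses $O(n)$ such events.

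Every interval in the algorithm has length $\tau\ge n^{-1/2}$, and $m\ge n^{3/4}$. By Chernoff's bound, w.h.p. each interval receives $(1+o(1))\tau n_k$ members of cluster $k$, for every $k$. We condition on such $U_1,\dots,U_n$. Withholding one observation does not affect these counts.

Consider a matrix with at most $n$ independent centered Gaussian rows, whose covariances have trace at most $t$ and norm at most $\lambda$. W.h.p. its operator norm is at most
$$C(\sqrt t+\sqrt{n\lambda}).\tag{10}$$
This follows from Gaussian concentration for a fixed unit combination of the rows, and a net.

### B.1 Near and Far Pairs

Call $(a,b)$ *far* if $\|\delta_{ab}\|^2\ge T/m$, and *near* otherwise. Since $D_{ab}^2\ge C_0B\tilde\sigma^2$, (5) gives
$$\begin{aligned}&\text{far:}&&\|\delta_{ab}\|\le\sqrt3\,D_{ab};\\&\text{near:}&&T\ge n\tilde\sigma^2\quad\text{and}\quad\tilde\sigma\sqrt{n/T}\,\|\delta_{ab}\|\le\tilde\sigma\sqrt B\le D_{ab}/\sqrt{C_0}.\end{aligned}\tag{11}$$

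**Lemma B.1.** *Let $v=\Theta u+\psi$, where $\|v\|\le\ell$, $\sqrt T|u|\le\ell$ and $\|\Pi\psi\|\le\tilde\sigma\sqrt{n/T}\,\ell$. Then $|\langle v,\delta_{ab}\rangle|\le4D_{ab}\ell$ for all $a\ne b$.*

*Proof.* For a far pair, use Cauchy–Schwarz. For a near pair, $\|\Theta u\|\le\|\Pi v\|+\|\Pi\psi\|\le2\ell$, so $|\langle\Theta u,\delta_{ab}\rangle|\le\sqrt5D_{ab}\ell$. By (11), also $|\langle\psi,\delta_{ab}\rangle|\le D_{ab}\ell$. ∎

### B.2 The Cross Gram Projection

**Lemma B.2.** *W.h.p., $\|P\delta_{ab}\|\ge cD_{ab}$ for all $a\ne b$.*

*Proof.* Write $Y_l=Y_l^*+E_l$ and $X_l=Y_l\Pi$, and put $\lambda_0=n\tilde\sigma^2+\tilde\sigma\sqrt{nT}$. By (10),
$$\|E_l\|\le C(\sqrt T+\tilde\sigma\sqrt n),\qquad\|E_l\Pi\|\le C\tilde\sigma\sqrt n.$$
Applying (10) conditionally on $E_2$ gives
$$\|Y_1Y_2^\top-X_1X_2^\top\|=\|E_1(I-\Pi)E_2^\top\|\le C\tilde\sigma\sqrt n\,\|E_2\|\le C\lambda_0.$$
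Since $X_1X_2^\top$ has rank at most $K$, it follows that $\sigma_{K+1}(Y_1Y_2^\top)\le C\lambda_0$.

For any $w$, put $\psi=X_1^\top(I-\hat U\hat U^\top)w$. The last two bounds give $\|X_2\psi\|\le C\lambda_0\|w\|$. The two subsamples have comparable cluster counts, so $\|Y_1^*\psi\|\le2\|Y_2^*\psi\|$. Therefore
$$\|\psi\|^2\le\|w\|\,\|X_1\psi\|\le\|w\|\big(2\|X_2\psi\|+C\tilde\sigma\sqrt n\,\|\psi\|\big).$$
Solving this inequality yields $\|\psi\|\le C\sqrt{\lambda_0}\|w\|$, and then $\|Y_2^*\psi\|\le C\lambda_0\|w\|$. Each center occurs at least $cm$ times as a row of $Y_2^*$. Hence $|\langle\psi,\delta_{ab}\rangle|\le C\lambda_0\|w\|/\sqrt m$.

Given $u$, let $w$ spread the weight $u_k$ equally over the rows of $Y_1$ in cluster $k$. Then $Y_1^{*\top}w=\Theta u$ and $\|w\|\le C|u|$. The vector $v=Y_1^\top\hat U\hat U^\top w$ lies in the range of $P$ and satisfies
$$\Pi v=\Theta u-\psi+\Pi E_1^\top w,\qquad\|(I-\Pi)v\|\le\|E_1\|\,\|w\|.$$
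Consequently,
$$\|v\|\le\|\Theta u\|+C(\sqrt T+\tilde\sigma\sqrt n)|u|,\qquad|\langle v-\Theta u,\delta_{ab}\rangle|\le C\Big(\frac{\lambda_0}{\sqrt m}+\tilde\sigma\sqrt n\,\|\delta_{ab}\|\Big)|u|.$$

For a far pair, take $u=e_a-e_b$, so that $|u|^2\le2/m$. The two right sides are then at most $C\|\delta_{ab}\|$ and $C\|\delta_{ab}\|^2/\sqrt{C_0}$.

For a near pair, take the $u$ that attains $D_{ab}$ with $L=1$, so that $|u|\le T^{-1/2}$. By (11), the two right sides are at most $C$ and $CD_{ab}/\sqrt{C_0}$.

In both cases $\|P\delta_{ab}\|\ge\langle v,\delta_{ab}\rangle/\|v\|\ge cD_{ab}$ once $C_0$ is large. ∎

### B.3 Proof of Proposition 3.4

We use the following case of Theorem 1 of Giraud and Verzelen (2019). Consider $N$ independent Gaussian observations from $K$ clusters, with smallest cluster size $m'$, smallest center distance $\Delta_0$, and covariances $\Sigma_k'$. Put
$$s_0^2=\frac{\Delta_0^2}{\max_k\|\Sigma_k'\|}\wedge\frac{m'\Delta_0^4}{\max_k\|\Sigma_k'\|_F^2}.$$
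If $m'\Delta_0^2\ge64\max_k\operatorname{tr}\Sigma_k'$ and $s_0^2\ge CN/m'$, then relaxed $K$-means misclusters at most a fraction $e^{-cs_0^2}$, with probability at least $1-C/N^2$.

Condition on $P$ and apply this result to $Y_3P$. Lemma B.2 gives $\Delta_0\ge c\tilde\sigma s$. The projected covariances have rank at most $K$ and norm at most $\tilde\sigma^2$, so $s_0^2\ge\Delta_0^2/\tilde\sigma^2$. Both conditions hold, and the misclustered fraction is at most $e^{-cs^2}=o(1/B)$.

For a noise vector $E_j$ independent of $P$,
$$\mathbb P(\|PE_j\|\ge t)\le e^{-t^2/(8\tilde\sigma^2)}\qquad\text{for }t\ge2\tilde\sigma\sqrt K.\tag{12}$$
By Bernstein's inequality, w.h.p. only a fraction $o(1/B)$ of the rows have $\|PE_j\|>0.01\Delta_0$. So in each estimated group, a fraction $1-o(1)$ of the points lie within $0.01\Delta_0$ of the corresponding $P\theta_k$.

The chosen point has median distance at most $0.02\Delta_0$ to its group. It therefore lies within $0.03\Delta_0$ of $P\theta_k$. A new observation from cluster $b$ can then receive label $a$ only if its projected noise has norm at least $0.47\|P\delta_{ab}\|$. Lemma B.2 and (12) finish the proof. ∎

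## C Proof of the Upper Bound for VCP

### C.1 Preparations

Fix a run. For the analysis, permute the labels of each pilot as in Proposition 3.4. This does not change $V$. Put $\eta=e^{-c_0s^2/40}$. Choose powers of two $\alpha$ and $\varepsilon$ within a factor two above
$$\max\{\sqrt{r/n},\ n^{-2/5},\ \sqrt\eta\}\qquad\text{and}\qquad\sqrt{\alpha B},$$
respectively, and let $J=\lfloor\alpha m/3\rfloor$. If $C_0\ge160/c_0$, then $\chi_r\le\eta^{-1/4}$. Since $B\le s^2$, Assumption 3.1 gives
$$\alpha\le\varepsilon\to0,\qquad\dim V+\log n=o(\varepsilon m),\qquad r+K+\log^2n=o(J),\qquad\zeta^2:=\frac{\chi_rB\eta}{\alpha}\to0.\tag{13}$$
We analyze Step 2 of the algorithm only at this $(\varepsilon,\alpha)$.

Let $N_{ba}$ count the members of cluster $b$ with pilot label $a$. Each pilot labels observations that are independent of it, and makes this error with probability at most $t=e^{-c_0D_{ab}^2/\tilde\sigma^2}$. W.h.p. it does so at most $nt^{1/10}$ times. Indeed, if $t\le n^{-5}$, w.h.p. it never does. Otherwise $nt^{1/10}\ge\sqrt n$, and Bernstein's inequality applies. Summing, and using $K\le s^2$ and $s\to\infty$, we get
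$$\sum_{a\ne b}N_{ba}\big(1+D_{ab}^2/\tilde\sigma^2\big)\le n\eta^2.\tag{14}$$

**Lemma C.1.** *Let $\mathcal Q$ be $\mathcal H$ or $\mathcal S$, and let $\tau$ be the length of its interval. Let $V'$ be a subspace independent of the data in $\mathcal Q$, with $\dim V'+\log n=o(\tau m)$. W.h.p., uniformly in $v\in V'$ and $a$, the empirical law of*
$$\{\langle v,y_j\rangle:j\in\mathcal Q,\ \pi_1(y_j)=a\}$$
*is within Kolmogorov distance $o(1)$ of $\mathcal N(\langle v,\theta_a\rangle,\|v\|_a^2)$.*

*Proof.* Halfspaces with normal in $V'$ have VC dimension at most $\dim V'+1$. With true labels, the VC inequality bounds the distance by $C\sqrt{(\dim V'+\log n)/(\tau m)}$. By Bernstein's inequality, the pilot mislabels at most $2\eta|\mathcal Q|+C\log n=o(\tau m)$ points of $\mathcal Q$. These change each empirical distribution function by $o(1)$. ∎

The next lemma replaces the effective rank conditions. It uses the observations in $\mathcal A$ to cancel the part of an estimation error that would not concentrate.

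**Lemma C.2.** *Fix $a,b$, vectors $x,g'\in\mathbb R^p$, a number $\iota\in\{0,1\}$, and a nonnegative combination $\Gamma'$ of the $\Sigma_k$. Let $\xi\sim\mathcal N(0,\Gamma')$ be independent of the data in $\mathcal A$. W.h.p., the set $\iota\xi+\operatorname{span}\{y_j:j\in\mathcal A\}$ contains a vector $\Gamma'^{1/2}g'+\psi$ such that*
$$\psi\perp\theta_1,\dots,\theta_K,\ \Sigma_ax,\ \Sigma_bx,$$
$$\psi^\top M\psi\le(1+o(1))\big(\iota+8\|g'\|^2/J\big)\operatorname{tr}(M\Gamma')\qquad\text{for }M\in\{\Sigma_a,\Sigma_b,I\}.$$

*Proof.* Differences of disjoint pairs within each cluster supply $J$ independent $\mathcal N(0,\Sigma_k)$ vectors for every $k$. Combining these across clusters gives $J$ independent $\mathcal N(0,\Gamma')$ vectors in the span. Enlarging the probability space if necessary, write them as the columns of $\Gamma'^{1/2}G$, and write $\xi=\Gamma'^{1/2}\gamma$. Here $G$ and $\gamma$ have independent standard Gaussian entries.

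Let $\mathcal F$ be spanned by

- $g'$ and the vectors $\Gamma'^{1/2}\theta_k$;
- the vectors $\Gamma'^{1/2}\Sigma_ax$ and $\Gamma'^{1/2}\Sigma_bx$;
- the top $\lceil\log^2n\rceil$ eigenvectors of each of the three matrices $\Gamma'^{1/2}M\Gamma'^{1/2}$ (all of them if $p$ is smaller).

This subspace is deterministic and has dimension $o(J)$. W.h.p., the map $P_{\mathcal F}G:\mathbb R^J\to\mathcal F$ is onto with least singular value at least $\sqrt J/2$, and $\|P_{\mathcal F}\gamma\|^2=o(J)$. Let $t$ be the minimum-norm solution of $P_{\mathcal F}Gt=g'-\iota P_{\mathcal F}\gamma$. Then $\|t\|^2\le8\|g'\|^2/J+o(1)\iota$, and
$$\iota\xi+\Gamma'^{1/2}Gt=\Gamma'^{1/2}g'+\psi,\qquad\psi=\Gamma'^{1/2}P_{\mathcal F^\perp}(\iota\gamma+Gt).$$
The orthogonality relations follow from the definition of $\mathcal F$.

The vector $t$ depends only on the components of $G$ and $\gamma$ in $\mathcal F$. Given $t$, therefore, $P_{\mathcal F^\perp}(\iota\gamma+Gt)$ is $(\iota+\|t\|^2)^{1/2}$ times a standard Gaussian vector in $\mathcal F^\perp$. On that space, the form $\Gamma'^{1/2}M\Gamma'^{1/2}$ has trace at most $\operatorname{tr}(M\Gamma')$ and norm at most $\operatorname{tr}(M\Gamma')/\log^2n$. Gaussian concentration gives the stated bound. ∎

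### C.2 Proof of Theorem 3.2

Fix $a<b$. Since $\chi_r<\infty$, the number $\rho_{ab}$ is finite. Choose $(u,g)$ with
$$\sqrt{W_a}+\sqrt{W_b}=1,\qquad\langle x,\delta_{ab}\rangle\ge(1-1/n)\rho_{ab}.$$
Then $\tilde\sigma^2L^2\le\chi_r$.

**Step 1: A good direction given the true labels.** For $j\in\mathcal T\cap\mathcal C_k$, put $w_j=u_k/|\mathcal T\cap\mathcal C_k|$. Then $Y_{\mathcal T}^\top w=\Theta u+\xi$, where $\xi$ is Gaussian with covariance
$$\Gamma_1=\sum_k\frac{u_k^2\,\Sigma_k}{|\mathcal T\cap\mathcal C_k|}\preceq(1+o(1))\sum_k\frac{u_k^2}{n_k}\Sigma_k.$$
Apply Lemma C.2 with $(\Gamma',g',\iota)=(\Gamma_1,0,1)$ and with $(\bar\Sigma,g,0)$. Adding the results gives
$$v^*=x+\psi_1+\psi_2\in Y_{\mathcal T}^\top w+\operatorname{span}\{y_j:j\in\mathcal A\}.$$
For $k\in\{a,b\}$, orthogonality gives $\|x+\psi_1\|_k^2\le(1+o(1))W_k$. Also $\|\psi_2\|_k^2\le C(r/J)W_k=o(W_k)$. Hence
$$\Pi v^*=\Pi x,\qquad\|v^*\|\le CL,\qquad\|v^*\|_a+\|v^*\|_b\le1+o(1).$$
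Moreover, $\|\Pi(v^*-\Theta u)\|\le\tilde\sigma\|g\|\le\tilde\sigma\sqrt{n/T}\,L$. So Lemma B.1 applies to $v^*$ with $\ell=CL$.

**Step 2: Absorbing the wrong labels.** Define $\hat w_j=u_k/|\mathcal T\cap\mathcal C_k|$, where $k$ is now the pilot label of $j$. Then $Y_{\mathcal T}^\top\hat w\in V$, and (14) gives
$$\|w-\hat w\|^2\le Cn\eta^2|u|^2/m=CB\eta^2|u|^2.$$
Let $w'$ be the component of $w-\hat w$ orthogonal to the top $\lceil\alpha n\rceil$ left singular vectors of $Y_{\mathcal T}$. By the definition of $V$,
$$v:=v^*-Y_{\mathcal T}^\top w'\in V.$$

The mean of $Y_{\mathcal T}$ has rank at most $K\le\alpha n/2$, and w.h.p. $\|E_{\mathcal T}\|_F^2\le4nT$. Therefore
$$\sigma_{\lceil\alpha n\rceil+1}(Y_{\mathcal T})\le\sigma_{\lceil\alpha n\rceil+1-K}(E_{\mathcal T})\le C\sqrt{T/\alpha}.$$
Next, $Y_{\mathcal T}^\top w'=\Theta u'+E_{\mathcal T}^\top w'$, where $u_k'=\sum_{j\in\mathcal T\cap\mathcal C_k}w_j'$. Cauchy–Schwarz gives $|u'|\le\|w'\|$, and (10) gives $\|\Pi E_{\mathcal T}^\top w'\|\le C\tilde\sigma\sqrt n\|w'\|$.

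Thus Lemma B.1 applies to $Y_{\mathcal T}^\top w'$ with $\ell=C\eta\sqrt{B/\alpha}\,L$. By (13), $\ell\le L$ and $\tilde\sigma\ell\le C\zeta=o(1)$. Combining this with Step 1 and $D_{ab}\le2\tilde\sigma\rho_{ab}$ gives
$$\langle v,\delta_{ab}\rangle\ge(1-o(1))\rho_{ab},\qquad\|v\|_a+\|v\|_b\le1+o(1),\tag{15}$$
$$\|v\|\le CL,\qquad|\langle v,\delta_{kl}\rangle|\le CD_{kl}L\quad\text{for all }k\ne l.\tag{16}$$
The vector $v$ is independent of the data in $\mathcal H$.

**Step 3: The direction $v$ scores well on $\mathcal H$.** Let $\mathcal H_a$ consist of those $j\in\mathcal H$ with pilot label $a$. By (13) and (14), $|\mathcal H_a|=(1+o(1))\varepsilon n_a$. We bound $\sum_{j\in\mathcal H_a}\langle v,y_j-\theta_a\rangle^2$.

The correctly labeled points contribute at most $(1+o(1))\varepsilon n_a\|v\|_a^2$ w.h.p. This follows from the chi-square tail bound applied to all of $\mathcal H\cap\mathcal C_a$.

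For the other points, Rosenthal's inequality gives $\sum_{j\in\mathcal H}\langle v,E_j\rangle^4\le4n\tilde\sigma^4\|v\|^4$ w.h.p. By Cauchy–Schwarz, (14) and (16), their contribution is at most
$$4n\eta\,\tilde\sigma^2\|v\|^2+2\sum_{k\ne a}N_{ka}\langle v,\delta_{ka}\rangle^2\le Cn\eta\,\tilde\sigma^2L^2\le Cn\eta\chi_r.$$
Dividing by $|\mathcal H_a|$ and using $\varepsilon\ge\alpha$, we obtain
$$\hat\sigma_a(v)^2+\big(\hat\mu_a(v)-\langle v,\theta_a\rangle\big)^2\le(1+o(1))\|v\|_a^2+C\zeta^2.$$
The same holds for $b$. Since $\rho_{ab}\ge s/2\to\infty$, (15) yields $\widetilde R_{ab}(v)\ge(1-o(1))\rho_{ab}$. The stored maximizer $\hat v$ satisfies the same bound.

**Step 4: A high score implies a large margin.** Apply Lemma C.1 to $\mathcal H$ and $V$. Uniformly over $V$ and $k$, we claim that
$$\hat\sigma_k(v)\ge(1-o(1))\|v\|_k,\qquad|\hat\mu_k(v)-\langle v,\theta_k\rangle|\le2\hat\sigma_k(v).$$
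The first inequality follows after standardization, because the variance is lower semicontinuous under weak convergence. For the second, the empirical median is within $o(1)\|v\|_k$ of $\langle v,\theta_k\rangle$, and a mean is within one standard deviation of a median. Hence
$$R_{ab}(\hat v)\ge(1-o(1))\big(\widetilde R_{ab}(\hat v)-2\big)\ge(1-o(1))\mathsf{SNR}_r.$$

**Step 5: Selection and classification.** There are $O(K^2\log^2n)$ stored directions, all independent of the data in $\mathcal S$. Apply Lemma C.1 to the line spanned by each of them. For every stored $v$ and every $k$,
$$|\mathrm{med}_k(v)-\langle v,\theta_k\rangle|+\big|\mathrm{iqr}_k(v)-\|v\|_k\big|\le o(1)\|v\|_k.\tag{17}$$
By Step 4, it follows that $\widehat R_{ab}(v_{ab})\ge(1-o(1))\mathsf{SNR}_r$.

Suppose that $z_i^*=k\in\{a,b\}$ and that $k$ does not win this contest. The triangle inequality then gives
$$\frac{|\langle v_{ab},y_i\rangle-\mathrm{med}_k(v_{ab})|}{\mathrm{iqr}_k(v_{ab})}\ge\widehat R_{ab}(v_{ab}).$$
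The observation $y_i$ is independent of Steps 1–3 of run $i$. By (17), this event has conditional probability at most $2\exp(-(1-o(1))\mathsf{SNR}_r^2/2)$. If $\|v_{ab}\|_k=0$, its probability is zero.

**Step 6: Combining the runs.** In each run, the events used above, including that of Proposition 3.4, hold together with probability $1-O(n^{-2})$. Suppose that they hold in runs 1 and $i$. By (14), both pilots then mislabel $o(m)$ of the voting points, so the vote matches their labels correctly.

Consequently, relative to the permutation of run 1, observation $i$ is mislabeled with probability at most
$$2K\exp\big(-(1-o(1))\mathsf{SNR}_r^2/2\big)+O(n^{-2}),$$
uniformly in $i$. Since $K\le s^2\le4\,\mathsf{SNR}_r^2$, the factor $2K$ is absorbed into the exponent. Averaging over $i$ proves the risk bound and part 1. Part 2 follows from $\mathbb P(h>0)\le n\,\mathbb Eh$. ∎

### C.3 Proof of Proposition 3.3

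For $g=0$, the right side of (3) lies between $(1-1/m)W_a$ and $W_a$. Together with (2), this proves the first claim.

For the second, let $\sigma_1\ge\dots\ge\sigma_K$ be the nonzero singular values of $Y^*$. Put $\lambda_S=\min_k\lambda_{\min}(S_k^*)$ and $\bar\sigma^2=\max_k\|V^{*\top}\Sigma_kV^*\|$, and let $\lambda_0$ be as in Lemma B.2. Huang and Gu define
$$\kappa_{\rm cov}=\frac{\delta_{\rm op}}{\sigma_K\sqrt{n\lambda_S}},\qquad\text{where }\delta_{\rm op}\gtrsim\lambda_0+\bar\sigma\sqrt n\,\sigma_1.$$
We have $\sigma_K|u|\le\|\Theta u\|$ for all $u$. By (3), $\lambda_S\le\bar\sigma^2+\tilde\sigma^2T/\sigma_K^2$, so $\kappa_{\rm cov}\gtrsim1$. Thus (1) implies $B\le\beta K\le n^{1/4}$.

Let $\Delta=\min_{a\ne b}\|\delta_{ab}\|$ and $t=n\Delta^2/\lambda_0$. Taking $u=e_a-e_b$ shows that $\sigma_K^2\le n\Delta^2$. Since $\lambda_S^{-1}\lesssim\kappa_{\rm cov}^2n\sigma_K^2/\lambda_0^2$, we obtain
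$$\mathsf{SNR}^2\le\frac{\Delta^2}{\lambda_S}\lesssim\kappa_{\rm cov}^2t^2,\qquad\chi_0\le\frac{\tilde\sigma^2(1+T/\sigma_K^2)}{\lambda_S}\lesssim\kappa_{\rm cov}^2(t+1).$$
The first bound and (1) give $t=\omega(\kappa_{\rm cov}^7B^3)$. The second then gives $\log\chi_0=O(\log t)$. Finally, (5) yields $s^2\ge\frac13(t\wedge t^2/B)=t/3$. Hence $s^2=\omega(B+\log\chi_0)$, as required. ∎
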